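# A Tight Lower Bound on Exact Linear Programs for Two-Dimensional Phase Unwrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-dimensional phase unwrapping in the $L^0$ norm asks for integer corrections to a wrapped image that minimize the total weight of the remaining discontinuities. Bar-Yehuda and Yavneh approximated this minimum within a factor of two, and a linear program of polynomial size attains the same factor. We determine the worst-case size needed to reach factor one. We construct square images with $N$ pixels for which every linear program that gives the minimum for all non-negative edge weights has $2^{\Omega(\sqrt{N\log N})}$ inequalities. The program may be tailored to the image and may use any number of auxiliary variables, and no complexity hypothesis is assumed. The bound is tight: every planar instance with $N$ vertices has such a program of size $2^{O(\sqrt{N\log N})}$, obtained from an exact algorithm with that running time.

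## 1 Introduction

An interferometer records the phase at each pixel only up to a whole number of turns, and unwrapping is the task of restoring these integers. A widely used criterion is to minimize the weight of the pairs of neighboring pixels whose restored phases differ by more than half a turn. This problem is NP-hard [5]. Bar-Yehuda and Yavneh [3] gave a local-ratio algorithm with factor two for planar graphs, and showed that locally defined weight functions cannot improve on it. Their analysis rests on linear inequalities that every solution satisfies, as does the primal-dual method of Goemans and Williamson [7]. Linear programming also underlies the branch-and-cut method of Herszterg, Poggi and Vidal [9] for a simplified model. It is therefore natural to ask how large a system of inequalities must be if the factor is to drop to one.

For planar problems the usual answer is exponential in $\sqrt N$. A planar binary constraint problem with $N$ variables and $q$ values per variable has an exact linear program of size $q^{O(\sqrt N)}$ [12], and for the correlation polytope of a grid the size $2^{\Theta(\sqrt N)}$ is optimal [1]. In phase unwrapping the integers can grow with $N$, so the general upper bound is $2^{O(\sqrt N\log N)}$. We know of no earlier bounds specific to this problem.

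We show that the answer lies strictly between these two familiar orders. For weighted unwrapping of $n\times n$ images, the worst-case size of an exact linear program is $2^{\Theta(n\sqrt{\log n})}$. The same holds for dynamic programs that use only minima and sums of the weights. The lower bound is unconditional, which matters now that the Exponential Time Hypothesis has been reported false (see [17]). It makes no claim about algorithms outside these two models, or about fixed ratios between one and two.

The extra factor arises because a row of pixels can add up many bits while each of those bits passes through the row. Since $K/\log K$ suitable sums determine $K$ bits, a network that permutes $K$ signals fits in area $K^2/\log K$, rather than $K^2$. Compression by such sums is due to Lindström [13], and Knop, Pilipczuk and Wrochna [10] used it for lower bounds on integer programming. We combine it with a theorem of Göös, Jain and Watson [8], which turns routing networks into hard polytopes. The matching algorithm guesses a separator of the unknown solution, an idea we take from Marx and Pilipczuk [16].

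## 2 Problem Formulation

An *instance* $(G,d)$ is a graph $G=(V,E)$ in which each edge, traversed from $u$ to $v$, carries an integer $d(u,v)=-d(v,u)$. A *labeling* $\Delta\in\mathbb Z^V$ *satisfies* the edge if $\Delta[u]-\Delta[v]=d(u,v)$, and *violates* it otherwise. For weights $w\in\mathbb R_{\ge0}^E$, let $\mathrm{OPT}(w)$ be the least total weight of the edges violated by a labeling. With $G$ simple and $|d|\le1$, this is problem PUP′ of [3]. We use parallel edges and larger values of $d$ only in intermediate steps.

An *image* is a square grid with a phase $\psi[v]\in[0,1)$ at each vertex. It defines the instance

$$
d(u,v)=\begin{cases}1,&\psi[v]-\psi[u]\ge\frac12,\\-1,&\psi[v]-\psi[u]\le-\frac12,\\0,&\text{otherwise.}\end{cases}
$$

In our images no difference equals $\pm\frac12$. An edge is then violated precisely when the values of $\psi+\Delta$ at its ends differ by more than $\frac12$.

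An *exact linear program* for $(G,d)$ is a system of linear equations and inequalities, in variables $x\in\mathbb R^E$ and any auxiliary variables, over which $\min w\cdot x=\mathrm{OPT}(w)$ for every $w\ge0$. Its *size* is the number of inequalities. Logarithms are to base two.

**Remark 1** *Factor two needs only polynomial size.* Require $x\ge0$, and $x(C)\ge1$ for every cycle $C$ along which $d$ has nonzero sum. On a planar graph this is the cut relaxation of the dual forest problem, so its value is at least $\mathrm{OPT}(w)/2$ [7]. If $|d|\le1$, the cycle constraints can be written with shortest-path variables $p_r(v,i)$, for $r,v\in V$ and $|i|\le|V|$. The constraints are $p_r(r,0)=0$, $p_r(r,i)\ge1$ for $i\ne0$, and $p_r(v,i+d(u,v))\le p_r(u,i)+x_{uv}$ whenever both indices are in range.

We now pass from linear programs to a polyhedron, from images to grid minors, and from grid minors to arrays of equations.

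### 2.1 From linear programs to a polyhedron

Call $F\subseteq E$ *feasible* if some labeling satisfies all edges outside $F$, and put

$$
P(G,d)=\operatorname{conv}\{\chi^F: F\text{ feasible}\}+\mathbb R^E_{\ge0}.
$$

The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities describing a polyhedron that maps linearly onto $P$. It does not increase when we pass to a face or a projection.

**Proposition 1** *If $(G,d)$ has an exact linear program of size $S$, then $\mathrm{xc}(P(G,d))\le S+|E|$.*

**Proof.** Project the feasible region onto $x$ and add $\mathbb R^E_{\ge0}$. The result and $P(G,d)$ are upward-closed polyhedra with the same minimum for every $w\ge0$. Hence they are equal. □

### 2.2 From images to grid minors

**Proposition 2** *There is a constant $C$ with the following property. Let $G$ be a minor of the $r\times r'$ grid, let $|d|\le4$, and let $n\ge C\sqrt{rr'}$. Then $P(G,d)$ is a projection of a face of the polyhedron of some $n\times n$ image with phases in $\{0,\frac13,\frac23\}$.*

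**Proof.** We first fold the grid (cf. [2]). Assume $r\le r'$ and let $s=\lceil\sqrt{rr'}\rceil$. Extend the grid until its length is a multiple of $s$, and cut it into $r\times s$ pieces. Stack the pieces, rotating every second one by a half turn. Reconnect consecutive pieces by $r$ nested U-shaped paths, in margins of width $r$. The result has width at most $3s$ and height at most $2s$. Thus $G$ is a minor of a square grid of side $3s$.

Place this square grid in the image so that each of its edges becomes a path of twelve pixel edges. The phase sequence $0,\frac23,\frac13,0$ has total $d$-value $1$, and its reverse has total $-1$. On the path representing an edge $uv$ of $G$, repeat the appropriate sequence $|d(u,v)|$ times, so that the total along the path is $d(u,v)$. Give all other pixels phase $0$.

On each such path, *mark* one pixel edge and *force* the other eleven. Also force the paths forming a spanning tree of each branch set of the minor. A labeling that satisfies all forced edges is constant on each branch set. It satisfies a marked edge exactly when the induced labeling of $G$ satisfies the corresponding edge. Conversely, every labeling of $G$ is induced in this way. So the face on which $x_e=0$ for all forced edges projects, on the marked coordinates, onto $P(G,d)$. □

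### 2.3 From grid minors to arrays of equations

An $R\times W$ *array system* $\mathcal A$ has variables $y_{t,j}\in\{0,1\}$, for $1\le t\le R$ and $1\le j\le W$, and constraints of two kinds.

- Some pairs of vertically adjacent cells are *joined*, which requires $y_{t,j}=y_{t+1,j}$.
- Each row $t$ has a family of disjoint intervals of columns. Each such interval $I$ carries one equation $\sum_{j\in I}a_{t,j}\,y_{t,j}=0$, with $a_{t,j}\in\{-1,0,1\}$.

Outside the intervals we put $a_{t,j}=0$. Let $P(\mathcal A)$ be the convex hull of the solutions. The next proposition realizes such a system in constant area per cell, however long its intervals are.

**Proposition 3** *For every $R\times W$ array system $\mathcal A$ there is an instance $(G,d)$ such that $|d|\le4$, the graph $G$ is a minor of an $O(R)\times O(W)$ grid, and $P(\mathcal A)$ is a projection of a face of $P(G,d)$.*

**Proof.** Above each row insert a *blank* row, with no equations, and join the two in every column. Joins that entered the old row from above now enter the blank row. This only duplicates variables, so we may assume that all odd rows are blank.

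A *tie* is an edge with $d=0$. A *link of step* $\sigma\neq0$ from $u$ to $v$ is a pair of parallel edges, one asking for $\Delta[v]-\Delta[u]=0$ and the other for $\Delta[v]-\Delta[u]=\sigma$. The graph has four ingredients.

1. *Rows.* Row $t$ has vertices $v_{t,0},\dots,v_{t,2W}$, with a link of step $\sigma_{t,p}$ from $v_{t,p-1}$ to $v_{t,p}$. Cell $(t,j)$ owns the links $p=2j-1$ and $p=2j$. Their steps are $(2,2)$, $(2,-2)$ or $(-2,-2)$, according as $a_{t,j}$ is $1$, $0$ or $-1$.

2. *Ties.* Tie $v_{t,0}$ to $v_{t+1,0}$ for every pair of consecutive rows. For each interval $\{j_1,\dots,j_2\}$ of row $t$, tie $v_{t,p}$ to $v_{t-1,p}$ for $p=2j_1-2$ and $p=2j_2$.

3. *Gates.* If $(t,j)$ and $(t+1,j)$ are joined, add a vertex $g$ for each $p\in\{2j-1,2j\}$. Let $(\beta,\beta')$ be $(0,1)$ for odd $p$ and $(1,0)$ for even $p$. The two upper and two lower edges of $g$ ask for
$$
\begin{aligned}
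\Delta[v_{t,p-1}]-\Delta[g]&=0, & \Delta[v_{t,p}]-\Delta[g]&=\beta\sigma_{t,p},\\
\Delta[v_{t+1,p-1}]-\Delta[g]&=1, & \Delta[v_{t+1,p}]-\Delta[g]&=1+\beta'\sigma_{t+1,p}.
\end{aligned}
$$

4. *Caps.* On each side, upper or lower, on which cell $(t,j)$ is not joined, connect $v_{t,2j-2}$ to $v_{t,2j}$. Use a tie if $a_{t,j}=0$, and a link of step $4a_{t,j}$ otherwise.

Draw $v_{t,p}$ at $(p,-t)$ and each gate at the center of the unit square formed by its neighbors. Draw each cap on its own side of the row, where there are no gates. This is a plane drawing, made of constant-size tiles from a fixed finite set. Hence $G$ is a minor of an $O(R)\times O(W)$ grid.

*The face.* No labeling satisfies both edges $e,e'$ of a link, so $x_e+x_{e'}\ge1$ is valid. Take the face on which all these inequalities are tight and $x_e=0$ for every tie. Consider a feasible set $F$ on this face, and a labeling $\Delta$ satisfying the edges outside $F$. The label difference across each link is either $0$ or its step. Define the *bit* $b_{t,p}$ by

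$$
\Delta[v_{t,p}]-\Delta[v_{t,p-1}]=b_{t,p}\,\sigma_{t,p}.
$$

This bit equals the coordinate of $\chi^F$ on the edge of the link that asks for $0$.

All steps are even, so all row vertices have labels of the same parity. A gate therefore cannot satisfy an upper edge and a lower edge together. Consequently, on our face, the four coordinates of each gate sum to at least $2$. Pass to the smaller face on which all these sums equal $2$. It is bounded, since every coordinate occurs in one of its defining equations.

*Every feasible set on this face gives a solution.* Each gate satisfies both of its upper edges or both of its lower edges, so $b_{t,p}=\beta$ or $b_{t+1,p}=\beta'$. For joined cells this says

$$
b_{t,2j-1}\le b_{t+1,2j-1},\qquad b_{t,2j}\ge b_{t+1,2j}.
$$

A cap forces the two bits of its cell to agree. Take a maximal vertical run of joined cells, from row $t_0$ to row $t_1$. Its first and last cells have caps, so

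$$
b_{t_0,2j-1}\le\dots\le b_{t_1,2j-1}=b_{t_1,2j}\le\dots\le b_{t_0,2j}=b_{t_0,2j-1}.
$$

All bits in the run are therefore equal. Let $y_{t,j}$ be the common bit of cell $(t,j)$. The joins hold, and the label increases by $4a_{t,j}y_{t,j}$ across the cell. In a blank row, all vertices with even index $p$ thus have the same label. The two ties of an interval then give its equation.

*Every solution occurs.* Given a solution $y$, put $\Delta[v_{t,0}]=0$ and give both links of cell $(t,j)$ the bit $y_{t,j}$. The label is $0$ at both ends of every interval, so all ties hold. Each link, including the caps, has one satisfied edge. At each gate, $b_{t,p}=\beta$ or $b_{t+1,p}=\beta'$, so the gate can be labeled to satisfy two edges. The set of violated edges lies on the face.

Projecting the face onto the bits $b_{t,2j-1}$ gives $P(\mathcal A)$. □

## 3 A lower bound for exact linear programs

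It remains to find a small array system with large extension complexity. We obtain one from parity constraints on a routing network.

### 3.1 A routable graph

A graph is *$k$-routable* if it has $2k+1$ terminals such that any collection of disjoint pairs of terminals can be connected by edge-disjoint paths. The *non-negative rank* of a matrix is the least number of non-negative rank-one matrices that sum to it.

**Theorem 1** (Göös, Jain and Watson [8]) *There are finite sets $X,Y$ and a function $h:X\times Y\to\{0,1\}$ with the following property. Let $\Gamma$ be a connected $k$-routable graph, and let $\ell:V(\Gamma)\to\{0,1\}$ have odd sum. For $\xi\in X^{E(\Gamma)}$ and $\eta\in Y^{E(\Gamma)}$, put*

$$
M(\xi,\eta)=\#\Big\{v:\ \sum_{e\ni v}h(\xi_e,\eta_e)\not\equiv\ell(v)\pmod 2\Big\}-1 .
$$

*Then the non-negative rank of $M$ is $2^{\Omega(k)}$.*

The entries of $M$ are non-negative, because the parity conditions cannot all hold. In [8] the theorem is stated as a bound of $\Omega(k)$ on the communication needed to compute $M$ in expectation. That quantity is the logarithm of the non-negative rank, up to an additive constant [6].

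We use a version of the classical three-stage switching network [4]. Let $m$ be even and $K=m^2$. The graph $\Gamma_K$ consists of layers of $K$ vertices each, and the edges between two consecutive layers form a *stage*.

- A *local* stage connects positions $j$ and $j'$ whenever $|j-j'|\le1$.
- A *transposing* stage is the perfect matching that transposes the positions, viewed as an $m\times m$ table listed row by row.

The stages are, in order, $m$ local, one transposing, $m$ local, one transposing, and $m+1$ local. The graph is connected and has maximum degree at most six.

**Proposition 4** *The graph $\Gamma_K$ is $(K/2-1)$-routable.*

**Proof.** Every permutation of an $m\times m$ table can be carried out by permuting within rows, then within columns, and then within rows. To see this, join the source row of each entry to its destination row. The resulting bipartite multigraph is $m$-regular, so it has a proper edge coloring with $m$ colors. The color of an entry specifies the column in which it travels.

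Any permutation within rows takes $m$ rounds of disjoint adjacent swaps, by odd-even transposition sorting [11]. Each round is realized by vertex-disjoint edges of a local stage. The first $3m+2$ stages can therefore realize every permutation by vertex-disjoint paths.

Take $K-1$ vertices of the first layer as terminals. Route the $i$-th given pair to positions $2i-1$ and $2i$, and let its two paths meet at position $2i$ in the last layer. □

### 3.2 A compressed array system

The transposing stages are the only ones with long edges. We encode them using the following theorem.

**Theorem 2** (Lindström [13]; see [10, Theorem 5]) *For every fixed $B$ there is a $0/1$ matrix $D$ with $K$ columns and $O(K/\log K)$ rows such that $Dp=Dq$ implies $p=q$, for all $p,q\in\{0,\dots,B\}^K$.*

Let $M$ be the matrix of Theorem 1 for $\Gamma_K$, with any $\ell$ of odd sum.

**Proposition 5** *There is an $O(K/\log K)\times O(K)$ array system $\mathcal A$ such that $M$ has non-negative rank at most $\mathrm{xc}(P(\mathcal A))+1$.*

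**Proof.** Name one element of $Y$ zero. A *pattern* at a vertex $v$ is an assignment $\alpha$ of elements of $Y$ to the edges at $v$. Introduce a bit $z_{v,\alpha}$ for each pattern that is not identically zero, and one further bit $z_v$. There are at most $B=|Y|^6$ bits per vertex. Impose the equations

$$
\sum_{\alpha\ne0}z_{v,\alpha}-z_v=0\qquad\text{for every vertex }v,\tag{1}
$$

$$
\sum_{\alpha:\,\alpha_e=\beta}z_{u,\alpha}-\sum_{\alpha:\,\alpha_e=\beta}z_{v,\alpha}=0\qquad\text{for every edge }e=uv\text{ and }\beta\in Y\setminus\{0\}.\tag{2}
$$

By (1), each vertex selects at most one nonzero pattern. If it selects none, we regard it as selecting the zero pattern. By (2), adjacent vertices agree on their common edge. Thus the $0/1$ solutions correspond exactly to the assignments $\eta\in Y^{E(\Gamma_K)}$.

Put $z_{v,0}=1-z_v$. For fixed $\xi$, define the affine function

$$
f_\xi(z)=-1+\sum_v\ \sum_{\alpha}\Big[\sum_{e\ni v}h(\xi_e,\alpha_e)\not\equiv\ell(v)\pmod 2\Big]\,z_{v,\alpha},
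$$

where the bracket is $1$ if its condition holds and $0$ otherwise. At the solution corresponding to $\eta$, its value is $M(\xi,\eta)\ge0$. By Yannakakis' theorem [18], a matrix recording the values of non-negative affine functions at points of a polytope $P$ has non-negative rank at most $\mathrm{xc}(P)+1$. It therefore suffices to express (1) and (2) as an array system of the stated dimensions.

Use $K$ consecutive blocks of $2B$ columns. The bits of the $j$-th vertex of a layer occupy the first half of block $j$ if the layer is even, and the second half if it is odd. Unused cells have coefficient zero. Give each stage a band of consecutive rows, holding the bits of its two layers, with all columns joined throughout the band. Between consecutive bands, join only the columns of their common layer. The band of a stage must enforce (1) for its two layers and (2) for its edges.

Every equation (1), and every equation (2) of a local stage, lies within two adjacent blocks. Each block meets $O(1)$ of these equations in any one band. A greedy assignment places them in $O(1)$ rows of the band, with disjoint intervals in each row.

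Now consider a transposing stage, and fix $\beta$. Write its $K$ equations (2) as $p=q$, where $p$ and $q$ list the first and second sums. Both vectors lie in $\{0,\dots,B\}^K$. By Theorem 2, these equations are equivalent to the $O(K/\log K)$ equations $Dp-Dq=0$. The stage is a matching, so no bit occurs in two entries of $p$ and $q$. All coefficients of the new equations are therefore in $\{-1,0,1\}$. Give each new equation a row of its own.

There are $O(\sqrt K)$ local stages, two transposing stages, and $O(1)$ values of $\beta$. The number of rows is $O(\sqrt K+K/\log K)=O(K/\log K)$. □

**Theorem 3** *There is a constant $c>0$ such that, for every sufficiently large $n$, some $n\times n$ image with phases in $\{0,\frac13,\frac23\}$ has no exact linear program of size less than $2^{c\,n\sqrt{\log n}}$.*

**Proof.** Fix a small constant $\delta>0$, and choose an even square $K$ between $\frac\delta2 n\sqrt{\log n}$ and $\delta n\sqrt{\log n}$. By Theorem 1 and Propositions 4 and 5, there is an array system $\mathcal A$ with $\mathrm{xc}(P(\mathcal A))=2^{\Omega(K)}$. Proposition 3 realizes it on a minor of an $r\times r'$ grid, where

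$$
\sqrt{rr'}=O\big(K/\sqrt{\log K}\big)=O(\delta n).
$$

For small enough $\delta$, Proposition 2 applies. It gives an $n\times n$ image whose polyhedron has extension complexity $2^{\Omega(K)}$. The image has fewer than $2n^2$ edges, so Proposition 1 completes the proof. □

### 3.3 Tightness of the lower bound

We now show that Theorem 3 is optimal up to the constant in the exponent, even for general planar graphs. Let $G$ be simple and planar, with $|d|\le1$. We may assume that $G$ is connected. Replace each vertex of degree more than three by a path, distributing its edges so as to preserve planarity and obtain maximum degree three. The new edges have $d=0$ and are *mandatory*: only labelings that satisfy them are admitted. The number of vertices grows by a constant factor, and we denote it by $N\ge2$.

Put $L=\lceil\log N\rceil$. A *piece* is a set of between $L$ and $3L$ vertices, labeled by integers in $[-N,N]$, that is connected by the edges those labels satisfy.

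**Proposition 6** *The pieces can be listed in time $N^{O(1)}$. For every $w\ge0$, some optimal labeling can be partitioned into pieces.*

**Proof.** A piece is determined by one vertex, its label, and a walk of at most $6L$ steps around a spanning tree of satisfied edges. There are at most $N(2N+1)3^{6L+1}=N^{O(1)}$ such descriptions.

Take an optimal labeling. If its satisfied edges do not connect $G$, add a constant to the labels of one of their components so that an edge leaving it becomes satisfied. No satisfied edge is lost. Repeating this gives an optimal labeling with a spanning tree of satisfied edges. After a common shift, its labels lie in $[-N,N]$.

Root the tree at a leaf, so that each vertex has at most two children. Repeatedly cut off a minimal rooted subtree with at least $L$ vertices. Such a subtree has fewer than $2L$ vertices. Attach the final remainder, which has fewer than $L$ vertices, to the last subtree removed. □

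In the following algorithm, $U$ is a set of unlabeled vertices and $\Delta$ labels all their neighbors outside $U$.

**Algorithm EX$(U,\Delta)$**

> For each family of at most $3\sqrt{|U|/L}$ disjoint pieces inside $U$, with union $S$, do:
>
> 1. Discard the family if some component of $G[U\setminus S]$ has more than $2|U|/3$ vertices.
> 2. Extend $\Delta$ by the labels of the pieces. Discard the family if this violates a mandatory edge.
> 3. Add up the weights of the violated edges that have an end in $S$ and no end in $U\setminus S$.
> 4. Add $\mathrm{EX}(U',\Delta)$ for each component $U'$ of $G[U\setminus S]$.
>
> Return the least total found, or $\infty$ if there is none.

A *$(\min,+)$ circuit* has inputs $w_e$ and $0$, and each of its gates takes the minimum or the sum of its incoming wires. The following conversion is due to Martin, Rardin and Campbell [15].

**Proposition 7** *If a $(\min,+)$ circuit with $T$ wires computes $\mathrm{OPT}(w)$ for all $w\ge0$, then there is an exact linear program of size $T$.*

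**Proof.** Give each wire a variable $\lambda\ge0$. The *demand* of a node is the sum of the variables on its outgoing wires, plus one at the output. At a minimum gate, require the incoming variables to sum to the demand. At a sum gate, require each of them to equal the demand. Let $x_e$ be the demand of input $w_e$.

At every gate, demand times value is at most the $\lambda$-weighted sum of the incoming values. Summing over the gates and canceling gives $\mathrm{OPT}(w)\le w\cdot x$. Equality holds when each minimum gate places its whole demand on a minimizing wire. □

**Theorem 4** *On a simple planar graph with $N$ vertices and $|d|\le1$, the value $\mathrm{OPT}(w)$ can be computed with $2^{O(\sqrt{N\log N})}$ operations. The instance also has an exact linear program of size $2^{O(\sqrt{N\log N})}$.*

**Proof.** Call EX with $U=V$. Every finite result is the cost of an admitted labeling, since each edge is examined once, when both of its ends have been labeled.

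For the converse, fix the optimal labeling and the partition of Proposition 6. Suppose that $U$ is a union of its pieces and that $\Delta$ agrees with it. Contract each piece in $G[U]$ to a vertex, weighted by its size. The resulting planar graph has at most $|U|/L$ vertices. By the planar separator theorem [14], at most $2\sqrt2\sqrt{|U|/L}$ of them can be removed so that every remaining component has weight at most $2|U|/3$. The algorithm tries this family of pieces, and the remaining components are again unions of pieces. By induction on $|U|$, the call returns at most the cost of the optimal labeling on the edges meeting $U$. Hence the first call returns $\mathrm{OPT}(w)$.

The work $T(u)$ for sets of at most $u$ vertices satisfies

$$
T(u)\le N^{O(1+\sqrt{u/L})}\,\big(1+T(2u/3)\big).
$$

The recursion has depth $O(\log N)$, and the square roots decrease geometrically. Therefore

$$
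\log T(N)=O\big(\log^2N+\sqrt{N/L}\,\log N\big)=O\big(\sqrt{N\log N}\big).
$$

The families tried, and the calls that return $\infty$, do not depend on $w$. After the branches with infinite value are removed, the computation is a $(\min,+)$ circuit, and Proposition 7 gives the linear program. □

**Corollary** *Over all $n\times n$ images, the worst-case size of a smallest exact linear program is $2^{\Theta(n\sqrt{\log n})}$. So is the worst-case size of a smallest $(\min,+)$ circuit computing $\mathrm{OPT}(w)$ for all $w\ge0$.*
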